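\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Lap}{\operatorname{Lap}}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Personalized Convolutional Dictionary Learning at the Oracle Rate\\ with Unknown Warps and Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized Convolutional Dictionary Learning (PerCDL) describes a population of time series by common atoms, which each individual repeats after a personal time warp.
Its known guarantee is an error of order $1/\sqrt{Sp}$ for $S$ individuals with $p$ repetitions each. That guarantee concerns one atom, and supposes that an oracle reveals every warp and every activation.
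We show that multichannel signals need no such oracle.
With at least two channels, almost every dictionary can be estimated from the raw signals at the same rate, even when $p=1$, at any noise level, and under an unknown non-degenerate law of warps.
With at least three channels, unknown amplitudes and rotations can be added.
For unrestricted warps, two channels are necessary, and three are necessary once amplitudes are unknown.
The proof builds entire functions that vanish on all warped atoms and can be estimated without bias.
\end{abstract}

\section{INTRODUCTION}

Convolutional dictionary learning writes a long signal as a sum of short patterns, called atoms, placed at a few positions.
In physiological recordings, a pattern such as a stride or a heartbeat is shared by a population, while its timing differs between individuals.
PerCDL \citep{roques} models this by applying an individual time warp to each common atom.
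The main theorem of that work considers a single atom, observed a bounded number $p_s$ of times in individual $s$. It shows that the maximum likelihood estimator has error of order $(\sum_s p_s)^{-1/2}$.

That theorem, however, takes the warps and the activations as given, although both must be learned in practice.
Its authors suggest, following \citet{nie}, that consistent estimates could replace the true warps.
Such estimates do not exist when $p_s$ and the noise level are fixed.
This is the incidental parameter problem \citep{neyman}, in which aligning and averaging is generally biased \citep{bigotcharlier,devilliers}.
The general corrections known to us need either $p$ to grow as a power of $S$ \citep{bjw24} or the noise to vanish \citep{huang}.

We avoid estimating the individual warps altogether.
A warp moves the samples of a multichannel atom along a curve without moving the curve.
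For the interpolation used in PerCDL, we prove that this curve determines the atom, timing included.
We also prove that it satisfies equations from which Gaussian noise can be removed exactly.

\begin{itemize}
\item We define a moment-matching estimator that works on unsegmented signals (Section~\ref{sec:estimator}).
\item We prove that it attains the oracle rate for any number of atoms, with unknown warps, warp law, positions and noise variance (Theorem~\ref{thm:main}). The bound is in mean square, holds for every $S$, and allows unbounded $p_s$. It needs two channels, or three with unknown amplitudes or rotations.
\item We prove that the atom is not identifiable in general from one channel. With two channels and unknown amplitudes, the oracle rate is not attainable in general (Theorem~\ref{thm:lower}).
\end{itemize}

\section{PERSONALIZED CDL WITHOUT AN ORACLE}

\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for Euclidean and operator norms, and $\mathcal O_P$ for the orthogonal group.
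A matrix acts on a time series sample by sample.
The exterior product $a\wedge b$ is nonzero exactly when $a$ and $b$ are linearly independent over $\C$, and likewise for three vectors.
We denote by $\mathcal E$ the algebra of entire functions that are real at real points and satisfy $|F(z)|\le Me^{M|z|}$ for some $M$.
A subset of $[0,L]^m$ is \emph{negligible} if it is finite when $m=1$, or Lebesgue-null when $m\ge2$.
The zeros in $[0,L]^m$ of a nonzero analytic function on $\R^m$ form a negligible set.

\subsection{Transformation Function}

An atom is a sequence $\phi=(\phi_l)_{l\in[L]}\in(\R^P)^L$, where $P$ is the number of channels.
Set $\Delta_l=\phi_{l+1}-\phi_l$.
The value $\phi_{L+1}$ is left unspecified by \citet{roques}, and we pad with $\phi_{L+1}=0$.
With time $u$ counted in samples, their smooth linear interpolation is
\begin{equation}\label{eq:gamma}
\gamma_\phi(u)=\sum_{l=1}^L w_l(u)\,[\phi_l+\kappa(u-l)\Delta_l],
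\qquad
w_l(u)=\frac{e^{-c(u-l)^2/2}}{\sum_{l'=1}^L e^{-c(u-l')^2/2}}.
\end{equation}
Here $c=(Lh)^{-2}$ for a bandwidth $h$. Their main text has $\kappa=1/L$ and their appendix has $\kappa=1$. We allow any known $c,\kappa>0$.

A warp $\psi:[0,1]\to[0,1]$ acts by $[\mathcal T_\psi\phi]_i=\gamma_\phi(L\psi(i/L))$ for $i\in[L]$.
PerCDL uses the family $(\psi_a)_{a\in\Theta}$ of \citet{celledoni}. It consists of compositions of $D$ layers
\[
t\mapsto t+\sum_{w=1}^W a_w\frac{\sin(w\pi t)}{w\pi},\qquad \sum_{w=1}^W|a_w|\le1,
\]
each with its own coefficients.
Our upper bound covers this family, but does not require the warps to be parametric.

Put $\omega_l=e^{-cl^2/2}$ and define the polynomials
\[
Z(q)=\sum_{l=1}^L\omega_lq^{l-1},\qquad
A_\phi(q)=\sum_{l=1}^L\omega_lq^{l-1}(\phi_l-\kappa l\Delta_l),\qquad
B_\phi(q)=\kappa\sum_{l=1}^L\omega_lq^{l-1}\Delta_l .
\]
With $U_\phi=A_\phi/Z$ and $V_\phi=B_\phi/Z$, formula \eqref{eq:gamma} becomes
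\begin{equation}\label{eq:surface}
\gamma_\phi(u)=\Sigma_\phi(e^{cu},u),\qquad \Sigma_\phi(q,u)=U_\phi(q)+uV_\phi(q).
\end{equation}
These functions are linear in $\phi$, and we drop the subscript when no confusion can arise.
The map $\phi\mapsto B_\phi$ is a bijection onto the $\R^P$-valued polynomials of degree less than $L$.

\subsection{Observation Model}

Let $\Phi^*=(\phi^*_k)_{k\in[K]}$ be the common dictionary, with $K$ known.
Individual $s\in[S]$ provides a signal of length $N_s\ge L$,
\begin{equation}\label{eq:model}
x^s=\sum_{k=1}^K\sum_{j=1}^{p_{s,k}} z^s_{k,j}*\big(g^s_{k,j}\,\mathcal T_{\psi^s_k}\phi^*_k\big)+\sigma\epsilon^s .
\end{equation}
Each $z^s_{k,j}$ is a unit impulse that marks the position of an occurrence.
As in \citet{roques}, occurrences lie inside the signal and do not overlap.
The lengths $N_s$ and counts $p_{s,k}$ are deterministic, and $p_s=\sum_kp_{s,k}$.
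The noise has i.i.d.\ standard Gaussian coordinates and is independent of everything else.
The gains $g^s_{k,j}$ belong to a known matrix group $G$ with Lie algebra $\mathfrak g$.
Positions and gains are arbitrary, and may depend on the warps.

\paragraph{Case 1: Gains are absent.}
Here $G=\{I\}$ and $P\ge2$.
For $K=1$, revealing the positions and warps gives the time-warping model of Theorem~1 of \citet{roques}.

\paragraph{Case 2: Gains are present.}
Here $G$ is $\R_{>0}I$ (amplitudes), $\mathcal O_P$ (rotations) or $\R_{>0}\mathcal O_P$ (both), and $P\ge3$.
In this case only, we ask that at least one idle sample separate consecutive occurrences.

\medskip
Put $m=\dim G+1$. Thus $m=1$ in Case~1, $m=2$ for amplitudes, and $m=5$ for amplitudes and rotations of a triaxial sensor.
We assume throughout that $L\ge8$ and $L>m$.
We also assume a known bound $R>1$ such that $|\phi^*_k|\le R$, $\sigma\le R$, and all gains lie in $G_R=\{g\in G:1/R\le|g|\le R\}$.
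Relabelling the atoms or multiplying them by gains cannot be detected, so the error is measured by
\[
\dist(\Phi,\Phi^*)^2=\min_{\pi}\ \inf_{g_1,\dots,g_K\in G}\ \sum_{k=1}^K|g_k\phi_{\pi(k)}-\phi_k^*|^2,
\]
where $\pi$ ranges over permutations. There is no minimization over warps.

\subsection{A Moment-Matching Estimator}\label{sec:estimator}

Collect all $T=\sum_s(N_s-m+1)$ windows of $m$ consecutive samples.
Let $\hat Q$ be their empirical law on $\R^d$, where $d=Pm$.

For $u\in\R^m$, write $\Gamma_\phi(u)=(\gamma_\phi(u_1),\dots,\gamma_\phi(u_m))$.
A noiseless window inside an occurrence has the form $g\Gamma_{\phi^*_k}(u)$.
Any other noiseless window contains an idle sample, and so belongs to
\[
\mathcal X_0=\big\{x\in(\R^P)^m:\ \min_i|x_i|=0,\ \max_i|x_i|\le R^2(1+2\kappa L)\big\}.
\]
On the compact space $\Xi=\mathcal X_0\sqcup([K]\times G_R\times[0,L]^m)$, define
\[
X_\Phi(x)=x\quad(x\in\mathcal X_0),\qquad X_\Phi(k,g,u)=g\Gamma_{\phi_k}(u).
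\]
For a probability measure $\nu$ on $\Xi$, let $Q(\Phi,\nu,\tau)$ be the image of $\nu$ under $X_\Phi$, convolved with $\mathcal N(0,\tau I_d)$.
The estimator is
\begin{equation}\label{eq:estimator}
(\hat\Phi,\hat\nu,\hat\tau)\in\operatorname*{argmin}_{\max_k|\phi_k|\le R,\ \nu,\ 0\le\tau\le R^2}\mathsf D\big(\hat Q,Q(\Phi,\nu,\tau)\big),
\end{equation}
where
\[
\mathsf D(Q,Q')^2=\sum_{\alpha\in\mathbb N^d}\frac{1}{(\alpha!)^{3/2}}\Big(\int y^\alpha\,\mathrm d(Q-Q')(y)\Big)^2 .
\]
The criterion is continuous on a compact metric space (Appendix~\ref{app:moments}), so a measurable minimizer exists.

\subsection{Theoretical Guarantees: Reaching the Oracle Rate}

\paragraph{Theoretical Setup.}
The warps must vary enough for the samples to trace the curves $\gamma_{\phi^*_k}$.

\begin{assumption}\label{h:warps}
For each $k$, the warps $(\psi^s_k)_{s\in[S]}$ are i.i.d.
For some $0\le i_k\le L-m$, the law $\lambda_k$ of
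\[
u^s_k=\big(L\psi^s_k((i_k+j)/L)\big)_{j\in[m]}
\]
has a support that is not negligible.
\end{assumption}

In Case~1, this only asks that one warped sampling time have infinite support. No centering of the warps is imposed.

Next, consider two conditions on an atom, in which $q$ ranges over $\C$.
\begin{itemize}
\item[(R1)] $\Delta_L\ne0$ and $\Delta_{L-1}\ne\Delta_L$. If $Z(q)\ne0$, then $B(q)\ne0$ and $V'(q)\ne0$. If $Z(q)=0$, then $A(q)\wedge B(q)\ne0$.
\item[(R2)] $\Delta_{L-1}\wedge\Delta_L\ne0$, and $B(q)\wedge B'(q)\ne0$ for all $q$. If $Z(q)=0$, then $A(q)\wedge B(q)\wedge B'(q)\ne0$.
\end{itemize}
Condition (R2) implies (R1).

\begin{assumption}\label{h:regular}
Every $\phi_k^*$ satisfies (R1) in Case~1 and (R2) in Case~2.
Moreover, $g\phi^*_k=\phi^*_{k'}$ with $g\in G$ only if $g=I$ and $k=k'$.
\end{assumption}

\begin{lemma}\label{lem:generic}
The two hypotheses hold in the following situations.
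\begin{itemize}
\item \textbf{H}\ref{h:warps} holds for the family $(\psi_a)$ with any depth $D$ and any width $W\ge m$, if for each atom the support of the law of $a$ has positive Lebesgue measure.
\item \textbf{H}\ref{h:regular} holds outside a proper algebraic set of dictionaries, hence for almost every $\Phi^*$.
\end{itemize}
\end{lemma}

The last hypothesis says that each atom fills a fixed fraction of the data.

\begin{assumption}\label{h:counts}
There is $\rho_0>0$ such that $\sum_sp_{s,k}\ge\rho_0\sum_sN_s$ for every $k$.
\end{assumption}

It holds with $\rho_0=1/N$ in the setting of \citet{roques}, where $K=1$, $N_s=N$ and $p_s\ge1$.

\begin{theorem}\label{thm:main}
Consider Case~1 or Case~2 under \textbf{H}\ref{h:warps}, \textbf{H}\ref{h:regular} and \textbf{H}\ref{h:counts}.
There is a constant $C$, depending only on $\Phi^*$, $(\lambda_k)_k$, $\rho_0$, $R$, $G$, $c$ and $\kappa$, such that for all $S\ge1$ and $\sigma\in[0,R]$,
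\[
\E\Big[\dist(\hat\Phi,\Phi^*)^2+|\hat\tau-\sigma^2|^2\Big]
\le\frac{C\sigma^2}{\sum_sp_s}+C\exp\Big(-\frac{\sum_sp_s}{C\max_sp_s}\Big).
\]
\end{theorem}

For bounded $p_s$, the error is therefore of order $(\sum_sp_s)^{-1/2}$, as with the oracle.
For $p_s=p$, the bound is $C\sigma^2/(Sp)+Ce^{-S/C}$.
The order of the first term is optimal by the two-point method: even when all other quantities are revealed, moving an atom by $t$ costs a Kullback--Leibler divergence $\mathcal O(t^2\sum_sp_s/\sigma^2)$.

\paragraph{Equations Free of the Warps.}
Let $\mathcal I$ be the set of $F\in\mathcal E$ that vanish on all real windows with a zero sample, and at $g\Gamma_{\phi^*_k}(u)$ for all $g\in G$, $k\in[K]$ and $u\in\R^m$.
It is an ideal of $\mathcal E$, stable under $F\mapsto F(g^{-1}\cdot)$.
Every function in $\mathcal E$ has an unbiased estimator under Gaussian noise.
Each $F\in\mathcal I$ thus gives a moment condition that holds whatever the warps, gains and positions.
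The core of the proof is that these conditions detect every change of an atom other than a gain.

\begin{lemma}\label{lem:equations}
Assume \textbf{H}\ref{h:regular}. Let $k\in[K]$ and $\delta\in(\R^P)^L\setminus\mathfrak g\phi^*_k$.
For all $u\in[0,L]^m$ outside a negligible set, some $F\in\mathcal I$ satisfies
$\nabla F(\Gamma_{\phi^*_k}(u))\cdot\Gamma_\delta(u)\ne0$.
\end{lemma}

\paragraph{Necessity of the Channels.}
The requirements on $P$ cannot be lowered in general, even for segmented signals and warps from the PerCDL family.

\begin{theorem}\label{thm:lower}
Let $K=1$, $p_s=1$ and $N_s=L$, and let $\sigma>0$ be known.
Let the warps belong to the family $(\psi_a)$ with $W\ge L-1$.
\begin{enumerate}
\item[(a)] Let $P=1$ and $G=\{I\}$. There is $\delta\ne0$ with the following property.
For every $\phi\ne0$, all atoms $\phi+t\delta$ with $|t|$ small produce the same law of the data, under suitable warp laws satisfying \textbf{H}\ref{h:warps}.
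\item[(b)] Let $P=2$ and $G=\R_{>0}I$. Fix any estimators $(\hat\phi_S)_{S\ge1}$ and any nonempty open set of atoms of norm less than $R$.
For some $\phi^*$ in this set, and some law of i.i.d.\ gain--warp pairs satisfying \textbf{H}\ref{h:warps},
\[
\sup_{S\ge1}\ S\,\E\big[\dist(\hat\phi_S,\phi^*)^2\big]=\infty .
\]
\end{enumerate}
\end{theorem}

The lemmas are proved in Appendix~\ref{app:geometry} and the theorems in Appendix~\ref{app:statistics}.

\section{DISCUSSION}

\subsection{Related Works}

The closest result is Theorem~1 of \citet{roques}, from which we take the model and the target rate.
Without personalization, \citet{singh} study the reconstruction risk of convolutional dictionary learning, and \citet{bendory} recover a signal from unlocated copies through autocorrelations.
Bypassing segmentation with moments of sliding windows is an idea from that literature.
For segmented data, \citet{bigotgadat} estimate a template under random shifts, and \citet{pumir} use invariants to do so under unknown rotations.

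For general incidental parameters, moments that are orthogonal to order $j$ give the parametric rate when $S=o(p^j)$ \citep{bjw24}.
The curvature correction of \citet{huang} allows fixed $p$, but needs $S\sigma^6\to0$.
Neither covers fixed $p$ and $\sigma$.
Fitting the law of the nuisance parameters goes back to \citet{kiefer}.
Moment conditions valid for all values of the nuisance are the principle of functional differencing \citep{bonhomme,bjw26}.
As \citet{bjw26} point out, informative conditions of this kind need not exist.
Lemma~\ref{lem:equations} constructs them for PerCDL.
Theorem~\ref{thm:lower}(b) exhibits a case where they fail, and concludes by the zero-information argument of \citet{chamberlain}.

Unbiased estimation of entire functions of a Gaussian mean is classical \citep{stefanski}.
\citet{taupin} obtains parametric rates for polynomial and exponential errors-in-variables regression.
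Debiased moments have been used to fit algebraic sets \citep{usevich,gonzalez}, and \citet{lo} estimate noisy curves from moments.
Our Case~2 shares the use of vanishing polynomials with the work on algebraic sets.
Polynomials do not suffice for two channels, because $\gamma_\phi$ then satisfies no polynomial equation under (R1).
Finally, \eqref{eq:estimator} is a minimum kernel discrepancy estimator in the sense of \citet{briol}.

\subsection{Conclusion}

For generic multichannel dictionaries and non-degenerate warps, not knowing the personalization and the activations costs PerCDL only a constant factor in the rate.

The result has limits.
The oracle theorem applies to general linear transformations and gives an exact Gaussian law. Ours uses the form \eqref{eq:gamma} and bounds only the risk.
The constant $C$ comes from a compactness argument and may grow very quickly with $L$.
The program \eqref{eq:estimator} is not convex in $\Phi$, and we give no efficient algorithm for it.
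Theorem~\ref{thm:lower} concerns wide families of warps. We leave open whether one channel suffices when the warps have few parameters.

\appendix

\section{GEOMETRY OF THE INTERPOLATED ATOMS}\label{app:geometry}

We use two observations repeatedly.
First, the functions $u_1,e^{cu_1},u_2,e^{cu_2},\dots$ are algebraically independent.
A rational identity in $(q_i,u_i)_i$ that holds for $q_i=e^{cu_i}$, with $u$ in an open set, therefore holds identically.

Second, under (R1) the map $\Sigma_\phi$ has generic rank two.
Indeed, the coefficient of $u$ in $\partial_u\Sigma\wedge\partial_q\Sigma$ is $V\wedge V'$.
If it vanished identically, $B$ would be a fixed vector times a scalar polynomial of degree $L-1$. Then $B$ would have a root, which (R1) forbids.

\subsection{Proof of Lemma~\ref{lem:generic}}

\begin{lemma}\label{lem:roots}
The polynomial $Z$ has at least three distinct roots.
At each root $q_0$, the linear forms $A_\phi(q_0)$, $B_\phi(q_0)$ and $B'_\phi(q_0)$ of a scalar atom $\phi\in\C^L$ are independent.
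\end{lemma}

\begin{proof}
Suppose that $Z$ has at most two distinct roots.
Then $(1+aq+bq^2)Z'=(a'+b'q)Z$ for some real $a,b,a',b'$.
Compare the coefficients of $q^j$ for $1\le j\le L-2$, and divide by $\omega_{j+1}$:
\[
(j+1)e^{-c(2j+3)/2}+(aj-a')+\big(b(j-1)-b'\big)e^{c(2j+1)/2}=0 .
\]
By Rolle's theorem, a nonzero sum of three real exponentials with affine coefficients has at most five real zeros. This contradicts $L-2\ge6$.

Now put $b_l=\omega_lq_0^{l-1}\ne0$ and $s_l=\sum_{j\le l}b_j$.
Use the $\Delta_l$ as coordinates, so that $\phi_l=-\sum_{j\ge l}\Delta_j$.
The forms $A(q_0)$, $B(q_0)$ and $q_0B'(q_0)$ have coefficients $-s_l-\kappa lb_l$, $\kappa b_l$ and $\kappa(l-1)b_l$.
The last two forms are independent.
If the three were dependent, $s_l/b_l$ would be affine in $l$.
Since $s_1=b_1$ and $s_L=0$, this means $s_l=b_l(L-l)/(L-1)$.
The relation $b_l=s_l-s_{l-1}$ then gives $(l-1)b_l=-(L-l+1)b_{l-1}$.
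Hence $Z(q_0x)=b_1(1-x)^{L-1}$, contradicting the first claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
The map $a\mapsto(\psi_a(j/L))_{j\in[m]}$ is analytic.
At $a=0$, its Jacobian in the first $m$ coefficients of one layer is $(\sin(w\pi j/L)/(w\pi))_{j,w\in[m]}$.
This matrix is invertible for every $m<L$, because $\sin(w\theta)/\sin\theta$ is a polynomial of degree $w-1$ in $\cos\theta$.
The map is thus a submersion almost everywhere, and sends compact sets of positive measure to sets of positive measure.
This proves \textbf{H}\ref{h:warps}.

For \textbf{H}\ref{h:regular}, let $\phi$ be complex.
For each $q$, the map $\phi\mapsto(B(q),B'(q))$ is onto $\C^P\times\C^P$.
So each of the equations $B(q)=0$ and $V'(q)=0$, at a point where $Z(q)\neq0$, has codimension $P\ge2$.
The equation $B(q)\wedge B'(q)=0$ has codimension $P-1$, which is at least two in Case~2.
As $q$ varies in one dimension, the solutions stay in a proper algebraic set of atoms.
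The finitely many conditions at the roots of $Z$ hold generically by Lemma~\ref{lem:roots}, and those on $\Delta_{L-1},\Delta_L$ clearly do too.
The real points of a proper complex algebraic set form a proper real algebraic set.

For $k\ne k'$, the relation $\phi_{k'}\in G\phi_k$ is semialgebraic and of positive codimension, since $\dim G<L$.
Finally, a nonzero atom is fixed by no scalar other than $1$.
If $G\supset\mathcal O_P$, then $L>m>P$. The samples of a generic atom then span $\R^P$, and only $I$ fixes it.
\end{proof}

\subsection{The Curve Determines the Atom}

We use the following case of the theorem of \citet{ax}.
If two holomorphic germs $f_1,f_2$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then $\C(f_1,f_2,e^{f_1},e^{f_2})$ has transcendence degree at least three over $\C$.

Let $\mathcal D=\{u\in\C:Z(e^{cu})\ne0\}$. This open set contains $\R$.

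\begin{lemma}\label{lem:rigid}
Let $\phi$ satisfy (R1), and let $\chi$ be any real atom.
Call $(u,v)\in\mathcal D^2$ a \emph{coincidence} if $\gamma_\phi(u)=\gamma_\chi(v)$ and $(\chi,v)\ne(\phi,u)$.
\begin{enumerate}
\item[(a)] The coincidences have countably many first coordinates. Those in $[0,L]^2$ have finitely many.
\item[(b)] Let $\mathcal A(\phi,\chi)$ be the set of $u\in[0,L]^m$ such that $\Gamma_\phi(u)=g\Gamma_\chi(v)$ for some $g\in G$ and $v\in[0,L]^m$ with $(g\chi,v)\ne(\phi,u)$. This set is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\gamma_\phi$ is not constant.
The analytic set $\{\gamma_\phi(u)=\gamma_\chi(v)\}$ is therefore locally a finite union of points and parametrized curves $t\mapsto(u(t),v(t))$.
It suffices to show that $\chi=\phi$ and $v=u$ on every such curve with $u$ nonconstant.

On such a curve, $v$ is also nonconstant.
Since $\Sigma_\phi$ has generic rank two, $u$ and $e^{cu}$ are algebraic over the field generated by the coordinates of $\gamma_\phi(u)$.
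That field lies in $\C(v,e^{cv})$.
Hence $\C(u,v,e^{cu},e^{cv})$ has transcendence degree two.
Ax's theorem gives $u=rv+b$ with $r\in\mathbb Q\setminus\{0\}$ and $b\in\C$.
By analytic continuation,
\begin{equation}\label{eq:affine}
\gamma_\phi(rv+b)=\gamma_\chi(v)
\end{equation}
as meromorphic functions of $v$.
Both sides are affine in $v$, with coefficients rational in $e^{cv/r'}$, where $r'$ is the denominator of $r$.
Comparing the coefficients of $v$ gives
\[
rV_\phi(e^{cb}e^{crv})=V_\chi(e^{cv}).
\]

By (R1), the poles of $V_\phi$ are exactly the $L-1$ roots of $Z$, counted with multiplicity. These roots are nonzero.
Moreover, $Z(\zeta q)$ is proportional to $Z(q)$ only if $\zeta=1$, as the first two coefficients show.
Replacing $v$ by $v+2\pi\mathrm i/c$ gives $V_\phi(e^{2\pi\mathrm ir}q)=V_\phi(q)$, so $r$ is an integer.
Then $V_\chi(q)=rV_\phi(e^{cb}q^r)$ has $|r|(L-1)$ poles in $\C\setminus\{0\}$, while its denominator divides $Z$.
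Thus $r=\pm1$, and the poles of $V_\chi$ are also exactly the roots of $Z$.

If $r=1$, then $Z(e^{cb}q)$ is proportional to $Z(q)$, and $e^{cb}=1$.
If $r=-1$, then $q^{L-1}Z(e^{cb}/q)$ is proportional to $Z(q)$.
So is $q^{L-1}Z(e^{c(L+1)}/q)$, by the formula for $\omega_l$, and hence $e^{cb}=e^{c(L+1)}$.
In both cases $e^{cb}$ is real and positive.
For real $v$, the imaginary part of \eqref{eq:affine} reads $(\operatorname{Im}b)V_\phi(e^{cb}e^{crv})=0$, so $b$ is real.
Therefore $(r,b)$ is $(1,0)$ or $(-1,L+1)$.

The $2L$ functions $w_l(v)$ and $(v-l)w_l(v)$ are linearly independent.
If $(r,b)=(1,0)$, it follows that $\chi=\phi$ and $v=u$.
Otherwise, \eqref{eq:affine} reads
\[
\gamma_\chi(v)=\sum_lw_l(v)\,[\phi_{L+1-l}-\kappa(v-l)\Delta_{L+1-l}].
\]
Then $\chi_l=\phi_{L+1-l}$ and $\chi_{l+1}-\chi_l=-\Delta_{L+1-l}$.
Taking $l=1$ gives $\Delta_{L-1}=\Delta_L$, which (R1) excludes.

(b) For $m=1$ this is (a), so let $m\ge2$.
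If $g\chi=\phi$ and $v\ne u$, then some $u_i$ lies in a fixed finite set, by (a). These $u$ form a null set.

It remains to consider the pairs $(g,u)$ with $g\chi\ne\phi$ for which some $v$ exists.
They form a set definable in the real exponential field, which is o-minimal \citep{wilkie}.
By (a) applied to $g\chi$, its fibre over each $g$ is finite.
In an o-minimal structure, a definable set with finite fibres over $G$ has dimension at most $\dim G$, and projections do not increase dimension \citep[Chapter~4]{dries}.
The corresponding $u$ thus form a definable set of dimension less than $m$, which is null.
\end{proof}

We also need a first-order version of this rigidity.

\begin{lemma}\label{lem:tangent}
Let $\delta$ be an atom. Each of the following implies $\delta=0$.
\begin{enumerate}
\item[(a)] $\phi$ satisfies (R1), and $\gamma_\delta(u)\wedge\gamma'_\phi(u)=0$ for all real $u$.
\item[(b)] $\phi$ satisfies (R2), and $\gamma_\delta(u)\wedge(\partial_u\Sigma_\phi\wedge\partial_q\Sigma_\phi)(e^{cu},u)=0$ for all real $u$.
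\end{enumerate}
\end{lemma}

\begin{proof}
Functions without a subscript refer to $\phi$. Both identities hold with $q$ and $u$ as independent variables.

(a) We have $\gamma'=cq(U'+uV')+V$.
The coefficient of $u^2$ gives $V_\delta\wedge V'=0$, so $V_\delta=fV'$ for a rational function $f$.
By (R1), $f$ has no finite pole outside the roots of $Z$.
At a root of multiplicity $j$, $V'$ has a pole of order $j+1$ and $V_\delta$ one of order at most $j$, so $f$ vanishes there.
At infinity, $V_\delta$ is bounded and $q^2V'$ tends to a nonzero multiple of $\Delta_{L-1}-\Delta_L$.
Thus $f$ is a polynomial of degree at most two.
By Lemma~\ref{lem:roots} it has three distinct roots, so $f=0$.
Then $B_\delta=0$ and $\delta=0$.

(b) The identity is
\begin{equation}\label{eq:triple}
(U_\delta+uV_\delta)\wedge V\wedge(U'+uV')=0 .
\end{equation}
The coefficient of $u^2$ gives $V_\delta=fV'+\alpha V$ with $f$ and $\alpha$ rational.
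Hence $B\wedge B_\delta=f\,B\wedge B'$.
By (R2), $B\wedge B'$ has no zero and has degree exactly $2L-4$.
So $f$ is again a polynomial of degree at most two.

The coefficient of $u$ in \eqref{eq:triple} gives $(U_\delta-fU')\wedge B\wedge B'=0$.
At a root of $Z$ of multiplicity $j$, condition (R2) shows that $U'\wedge B\wedge B'$ has a pole of order $j+1$. The pole of $U_\delta$ has order at most $j$.
So $f$ vanishes at every root of $Z$, and $f=0$.

Now $B_\delta=\alpha B$. Since $B$ has no zero and has degree $L-1$, the function $\alpha$ is constant, and $\delta=\alpha\phi$.
The coefficient of $u$ becomes $\alpha A\wedge B\wedge B'=0$, which forces $\alpha=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:equations}}

\paragraph{Case 1: An entire equation for the curve.}
We first reduce to $P=2$.
For almost every matrix $\Pi\in\R^{2\times P}$, we have $\Pi\delta\ne0$, and the atoms $\Pi\phi^*_j$ are distinct and satisfy (R1).
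Indeed, for a nonzero complex vector $w$, the equation $\Pi w=0$ has codimension two, so the dimension count of Lemma~\ref{lem:generic} applies to $w=B(q)$ and $w=V'(q)$.
The finitely many other conditions each hold generically.
If $F$ solves the projected problem, then $F\circ\Pi$ solves the original one.

Let then $P=2$, and let $\phi$ satisfy (R1).
For a pair $f$ of polynomials of formal degree $L-1$, denote its Sylvester matrix by $\operatorname{Syl}(f)$.
This matrix is linear in $f$. It is singular exactly when the two polynomials have a common root or both leading coefficients vanish.
By (R1), $\operatorname{Syl}(B)$ is invertible. Define
\[
M(x)=\operatorname{Syl}(B)^{-1}\operatorname{Syl}(xZ-A),\qquad x\in\C^2 .
\]
This matrix is an affine function of $x$ with real coefficients.
If $x=\gamma_\phi(u)$ with $u\in\mathcal D$, the pair $xZ-A-uB$ has the common root $e^{cu}$. Hence $u$ is an eigenvalue of $M(x)$.

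Put $E(x,u)=xZ(e^{cu})-A(e^{cu})-uB(e^{cu})\in\C^2$.
For $\beta\in\R^2$, substitute the matrix $M(x)$ for $u$ in the scalar entire function $\beta^\top E(x,u)$, and set
\begin{equation}\label{eq:H}
H_\beta(x)=\det\big[(\beta^\top E)(x,M(x))\big]=\prod_j\beta^\top E(x,u_j(x)),
\end{equation}
where the $u_j(x)$ are the eigenvalues of $M(x)$.
The matrix inside the determinant is a polynomial in $x$, $M(x)$ and $e^{cM(x)}$.
Because $M$ is affine, $H_\beta\in\mathcal E$.

By \eqref{eq:H}, all the $H_\beta$ vanish at $x$ exactly when $E(x,u_j(x))=0$ for some $j$.
This equation forces $u_j(x)\in\mathcal D$, since $A\wedge B\ne0$ at the roots of $Z$.
The common zero set of the $H_\beta$ is therefore exactly $\gamma_\phi(\mathcal D)$.
In particular, some $H_\beta$ is not identically zero.

Apply this to $\phi=\phi^*_k$, and write $\gamma=\gamma_{\phi^*_k}$.
Choose a derivative $\partial^\alpha H_\beta$ of smallest order that does not vanish identically on $\gamma(\R)$. Its order is at least one.
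Removing one differentiation gives $F_k\in\mathcal E$ with $F_k\circ\gamma\equiv0$ and $(\nabla F_k)\circ\gamma\not\equiv0$.
The vector $\nabla F_k(\gamma(u))$ is orthogonal to $\gamma'(u)$.
By Lemma~\ref{lem:tangent}(a), $\gamma'(u)$ and $\gamma_\delta(u)$ form a basis of $\R^2$ outside a discrete set.
Hence $\nabla F_k(\gamma(u))\cdot\gamma_\delta(u)\not\equiv0$.

For $j\ne k$, Lemma~\ref{lem:rigid}(a) shows that $\gamma(\R)\not\subset\gamma_{\phi^*_j}(\mathcal D)$.
Some function $F_j$ of the form \eqref{eq:H}, built from $\phi^*_j$, therefore satisfies $F_j\circ\gamma\not\equiv0$.
The product $F(x)=(x_1^2+x_2^2)\prod_{j\in[K]}F_j(x)$ belongs to $\mathcal I$, and
\[
\nabla F(\gamma(u))\cdot\gamma_\delta(u)=|\gamma(u)|^2\,\big[\nabla F_k(\gamma(u))\cdot\gamma_\delta(u)\big]\prod_{j\ne k}F_j(\gamma(u)).
\]
This is a product of nonzero analytic functions, so it has finitely many zeros in $[0,L]$.

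\paragraph{Case 2: Polynomial equations for the windows.}
For $j\in[K]$, consider the semialgebraic map
\[
\Psi_j(g,q,u)=\big(g\Sigma_{\phi^*_j}(q_i,u_i)\big)_{i\in[m]}
\]
on $G\times(0,\infty)^m\times\R^m$, a manifold of dimension $n=2m+\dim G$.
Let $\mathcal Y\subset\R^d$ be the Zariski closure of the union of the $K$ images.
It is $G$-invariant and contains every $g\Gamma_{\phi^*_j}(u)$.
Semialgebraic maps do not increase dimension and Zariski closure preserves it \citep[Section~2.8]{bcr}, so $\dim\mathcal Y\le n$.

Write $\phi=\phi^*_k$.
By \textbf{H}\ref{h:regular}, $\mathfrak g\phi$ has dimension $\dim G$, so $\mathfrak g\phi+\R\delta$ has dimension $m$.
For $v\in\R$, define the linear map
\[
\ell_v(\chi)=\gamma_\chi(v)\wedge(\partial_u\Sigma_\phi\wedge\partial_q\Sigma_\phi)(e^{cv},v).
\]
By Lemma~\ref{lem:tangent}(b), the kernels of the $\ell_v$ have trivial intersection.
We can thus choose $u_1,\dots,u_m$ one at a time so that $(\ell_{u_i})_{i\in[m]}$ is injective on $\mathfrak g\phi+\R\delta$.
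By analyticity, this holds for all $u$ outside a negligible set.
We may also assume that $\partial_u\Sigma_\phi$ and $\partial_q\Sigma_\phi$ span a plane $\mathsf T_i$ at each $(e^{cu_i},u_i)$.

For such $u$, the image of the differential of $\Psi_k$ at $(I,(e^{cu_i})_i,u)$ is
\[
\mathsf T=\{\Gamma_\chi(u):\chi\in\mathfrak g\phi\}+\mathsf T_1\times\dots\times\mathsf T_m .
\]
Injectivity shows that $\dim\mathsf T=n$ and $\Gamma_\delta(u)\notin\mathsf T$.
In particular, $\mathcal Y$ and the image of $\Psi_k$ both have dimension $n$.

Let $\mathcal Y'$ be the set of points of $\mathcal Y$ at which the gradients of the polynomials vanishing on $\mathcal Y$ span fewer than $d-n$ dimensions.
It is algebraic and $G$-invariant.
It lies in the singular locus of $\mathcal Y$, whose dimension is less than $n$ \citep[Section~3.3]{bcr}.
So $\mathcal Y'$ does not contain the image of $\Psi_k$, nor, by invariance, that of $\Psi_k(I,\cdot,\cdot)$.
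Some polynomial vanishing on $\mathcal Y'$ therefore pulls back to a nonzero rational function of $(q,u)$.
That function remains nonzero after the substitution $q_i=e^{cu_i}$.

Thus, outside a further negligible set, $x=\Gamma_\phi(u)$ is not in $\mathcal Y'$ and has no zero sample.
At this point, the gradients of the polynomials vanishing on $\mathcal Y$ are orthogonal to $\mathsf T$ and span at least $d-n$ dimensions. They therefore span $\mathsf T^\perp$.
One such polynomial $F_0$ satisfies $\nabla F_0(x)\cdot\Gamma_\delta(u)\ne0$.
The polynomial $F(x)=F_0(x)\prod_i|x_i|^2$ belongs to $\mathcal I$ and has the required property. \qed

\section{PROOFS OF THE STATISTICAL GUARANTEES}\label{app:statistics}

\subsection{Moments and Entire Functions}\label{app:moments}

For $t\ge0$,
\[
\sum_{j\ge0}\frac{t^{2j}}{(j!)^{3/2}}\le\Big(\sum_{j\ge0}\frac{t^{4j/3}}{j!}\Big)^{3/2}=e^{3t^{4/3}/2}.
\]
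Together with $j^2/(j!)^{3/2}\le2^{j-1}/((j-1)!)^{3/2}$ for $j\ge1$, this gives
\begin{equation}\label{eq:kernel}
\sum_\alpha(\alpha!)^{-3/2}\big(|y^\alpha|^2+|\nabla y^\alpha|^2\big)\le Ce^{C|y|^{4/3}}.
\end{equation}
The right side is integrable under every Gaussian law.
Dominated convergence then shows that the criterion in \eqref{eq:estimator} is finite and continuous, with the weak topology on $\nu$.

Let $F\in\mathcal E$. Cauchy's inequalities give $|\partial^\alpha F(z)|\le M^{1+\sum_i\alpha_i}e^{M|z|}$ for some $M$.
With $\Lap$ the Laplacian, the series
\[
\mathsf H_tF=\sum_{j\ge0}\frac{(t/2)^j}{j!}\Lap^jF
\]
therefore converges for every real $t$. It satisfies the same kind of bound, uniformly in $|t|\le R^2$.
We have $\mathsf H_s\mathsf H_t=\mathsf H_{s+t}$, and for $t\ge0$ the operator $\mathsf H_t$ is convolution with $\mathcal N(0,tI_d)$.

The Taylor coefficients $f_\alpha$ of $\mathsf H_{-\tau_0}F$ satisfy $\sum_\alpha(\alpha!)^{3/2}f_\alpha^2\le C_F^2$, uniformly in $\tau_0\in[0,R^2]$.
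Integrate its Taylor series term by term against the two laws below, and apply the Cauchy--Schwarz inequality.
If $F\in\mathcal I$, the integral against $Q(\Phi^*,\nu_0,\tau_0)$ is $\int F(X_{\Phi^*})\,\mathrm d\nu_0=0$. Hence
\begin{equation}\label{eq:test}
\Big|\int(\mathsf H_{\tau-\tau_0}F)(X_\Phi)\,\mathrm d\nu\Big|
\le C_F\,\mathsf D\big(Q(\Phi,\nu,\tau),Q(\Phi^*,\nu_0,\tau_0)\big),\qquad F\in\mathcal I .
\end{equation}

\subsection{A Stability Inequality}

\begin{lemma}\label{lem:stable}
Assume \textbf{H}\ref{h:warps} and \textbf{H}\ref{h:regular}, and fix $\rho_0>0$.
There are a constant $C$ and weak neighbourhoods $\mathcal U_k$ of the laws $\lambda_k$ with the following property.
Let $\nu_0$ be a law on $\Xi$ such that, for each $k$,
\begin{equation}\label{eq:dominate}
\nu_0(\{k\}\times G_R\times\cdot\,)\ge\rho_0\hat\lambda_k\quad\text{for some }\hat\lambda_k\in\mathcal U_k .
\end{equation}
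Then, for all $\tau_0\in[0,R^2]$ and all $(\Phi,\nu,\tau)$ allowed in \eqref{eq:estimator},
\[
\dist(\Phi,\Phi^*)+|\tau-\tau_0|\le C\,\mathsf D\big(Q(\Phi,\nu,\tau),Q(\Phi^*,\nu_0,\tau_0)\big).
\]
\end{lemma}

\begin{proof}
Suppose not.
There are then sequences $(\Phi^j,\nu^j,\tau^j)$ and $(\nu_0^j,\tau_0^j)$, with $\hat\lambda_k^j\to\lambda_k$, along which
\[
\eta_j=\dist(\Phi^j,\Phi^*)+|\tau^j-\tau^j_0|>0
\]
and the discrepancy is $o(\eta_j)$.
The $\eta_j$ are bounded. By compactness, we may assume that all the sequences converge.

\emph{Step 1: The noiseless laws have the same limit.}
Let $\mu'$ and $\mu$ be the limits of the images of $\nu^j$ under $X_{\Phi^j}$ and of $\nu_0^j$ under $X_{\Phi^*}$.
The two noisy limit laws have the same moments and have sub-Gaussian tails, so they are equal.
If the limits of $\tau^j$ and $\tau^j_0$ differed, characteristic functions would show that one of $\mu,\mu'$ is a non-degenerate Gaussian convolution of the other.
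This is impossible, since both have compact support.
So $\tau^j-\tau_0^j\to0$ and $\mu'=\mu$.

Condition \eqref{eq:dominate} passes to the limit, and $G_R$ is compact. Consequently,
\begin{equation}\label{eq:support}
\text{for each }u\in\supp\lambda_k\text{ there is }g\in G_R\text{ with }g\Gamma_{\phi^*_k}(u)\in\supp\mu .
\end{equation}

\emph{Step 2: The dictionaries converge to $\Phi^*$.}
Let $\Phi^\infty=\lim_j\Phi^j$, and fix $k$.
By \textbf{H}\ref{h:warps} and Lemma~\ref{lem:rigid}(b), some $u\in\supp\lambda_k$ avoids all the sets $\mathcal A(\phi^*_k,\phi^\infty_{k'})$ and gives a window $\Gamma_{\phi^*_k}(u)$ with no zero sample.
The point given by \eqref{eq:support} lies in $\supp\mu'\subset X_{\Phi^\infty}(\Xi)$.
It follows that $\phi^*_k\in G\phi^\infty_{k'}$ for some $k'$.
The orbits of the $\phi_k^*$ are distinct, so $k\mapsto k'$ is a permutation. Hence $\eta_j\to0$.

The norms of the $\phi^j_k$ have positive limits.
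For large $j$, the infimum defining $\dist(\Phi^j,\Phi^*)$ is therefore attained, at gains that stay in a compact subset of $G$.
Apply the optimal permutation and gains to $\Phi^j$, and compensate in $\nu^j$ so that $Q(\Phi^j,\nu^j,\tau^j)$ is unchanged.
The measures $\nu^j$ now live on a fixed compact space $\Xi'$, obtained from $\Xi$ by enlarging $G_R$. Inequality \eqref{eq:test} remains valid.
Along a subsequence,
\[
\nu^j\to\nu,\qquad\frac{\phi^j_k-\phi^*_k}{\eta_j}\to\delta_k,\qquad\frac{\tau^j-\tau_0^j}{\eta_j}\to\theta,
\qquad\Big(\sum_k|\delta_k|^2\Big)^{1/2}+|\theta|=1 .
\]
The image of $\nu$ under $X=X_{\Phi^*}$ is $\mu$.
Optimality of the gains gives $\phi^j_k-\phi_k^*\perp\mathfrak g\phi^j_k$, so that $\delta_k\perp\mathfrak g\phi^*_k$.

\emph{Step 3: Linearization.}
Define $\dot X=0$ on $\mathcal X_0$ and $\dot X(k,g,u)=g\Gamma_{\delta_k}(u)$.
For $F\in\mathcal I$, we have $F(X)=0$. Uniformly on $\Xi'$,
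\[
(\mathsf H_{\tau^j-\tau^j_0}F)(X_{\Phi^j})=\eta_j\Big[\nabla F(X)\cdot\dot X+\frac\theta2\Lap F(X)\Big]+o(\eta_j).
\]
Dividing \eqref{eq:test} by $\eta_j$ gives
\begin{equation}\label{eq:linear}
\int\nabla F(X)\cdot\dot X\,\mathrm d\nu+\frac\theta2\int\Lap F\,\mathrm d\mu=0,\qquad F\in\mathcal I .
\end{equation}

\emph{Step 4: The variance direction vanishes.}
Applied to $F^2$, identity \eqref{eq:linear} reads $\theta\int|\nabla F|^2\,\mathrm d\mu=0$.
Use Lemma~\ref{lem:equations} with any admissible direction, together with \textbf{H}\ref{h:warps}, \eqref{eq:support} and the $G$-invariance of $\mathcal I$.
This provides $F\in\mathcal I$ whose gradient is nonzero at a point of $\supp\mu$.
Hence $\theta=0$.

\emph{Step 5: Contradiction.}
Some $\delta_k$ is now nonzero, and so lies outside $\mathfrak g\phi^*_k$.
Choose $u\in\supp\lambda_k$ outside the exceptional set of Lemma~\ref{lem:equations} for $\delta_k$, outside all the sets $\mathcal A(\phi^*_k,\phi^*_{k'})$, and such that $\Gamma_{\phi^*_k}(u)$ has no zero sample.
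Take $g$ from \eqref{eq:support}, and put $x_0=g\Gamma_{\phi^*_k}(u)$.
By \textbf{H}\ref{h:regular}, the only preimage of $x_0$ under $X$ is $\xi_0=(k,g,u)$.

Lemma~\ref{lem:equations} and $G$-invariance give $F\in\mathcal I$ such that the continuous function $h=\nabla F(X)\cdot\dot X$ is positive at $\xi_0$.
By compactness of $\Xi'$, $h$ is positive on the preimage of a ball around $x_0$.
For every polynomial $f$, identity \eqref{eq:linear} applied to $fF$ gives $\int f(X)h\,\mathrm d\nu=0$.
By the Weierstrass theorem, the same holds for every continuous $f$.
Take $f\ge0$ supported in the ball, with $f(x_0)>0$.
Since $x_0\in\supp\mu$, the integral is positive, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Condition on the warps, positions and gains.
Label each noiseless window inside an occurrence by its triple $(k,g,u)$, and every other one by its value in $\mathcal X_0$.
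Let $\nu_0$ be the empirical law of the $T$ labels.
The conditional mean of $\hat Q$ is $Q_0=Q(\Phi^*,\nu_0,\sigma^2)$.

Each noisy window $y_t$ overlaps at most $2m-1$ windows, itself included, and is conditionally independent of the others.
The Gaussian Poincar\'e inequality bounds the conditional variance of $y_t^\alpha$ by $\sigma^2\E|\nabla y^\alpha(y_t)|^2$.
The noiseless windows are bounded, $\sigma\le R$ and $T\ge\sum_sp_s$. Thus \eqref{eq:kernel} gives
\begin{equation}\label{eq:noise}
\E\,\mathsf D(\hat Q,Q_0)^2\le\frac{(2m-1)\sigma^2}{T^2}\sum_{t=1}^TC\,\E e^{C|y_t|^{4/3}}\le\frac{C'\sigma^2}{\sum_sp_s}.
\end{equation}

Let $\hat\lambda_k$ be the empirical law of $(u^s_k)_{s\in[S]}$, with weights proportional to $p_{s,k}$.
Each occurrence of atom $k$ in signal $s$ supplies a window with time label $u^s_k$.
By \textbf{H}\ref{h:counts}, we get $\nu_0(\{k\}\times G_R\times\cdot\,)\ge\rho_0\hat\lambda_k$.

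The neighbourhood $\mathcal U_k$ contains every law whose integrals of finitely many continuous functions, bounded by one, are within some $\varepsilon>0$ of those of $\lambda_k$.
Moreover,
\[
\frac{(\sum_sp_{s,k})^2}{\sum_sp_{s,k}^2}\ge\frac{\sum_sp_{s,k}}{\max_sp_s}\ge\frac{\rho_0\sum_sp_s}{\max_sp_s}.
\]
By Hoeffding's inequality, $\hat\lambda_k\in\mathcal U_k$ for all $k$, except on an event of probability at most $C\exp(-\sum_sp_s/(C\max_sp_s))$.

Outside that event, Lemma~\ref{lem:stable} and the minimality in \eqref{eq:estimator} give
\[
\dist(\hat\Phi,\Phi^*)+|\hat\tau-\sigma^2|\le C\,\mathsf D\big(Q(\hat\Phi,\hat\nu,\hat\tau),Q_0\big)\le2C\,\mathsf D(\hat Q,Q_0).
\]
On that event, the loss is bounded by a constant.
Squaring and using \eqref{eq:noise} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Use only the first $L-1$ coefficients of one layer, and set the others to zero.
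By the computation in the proof of Lemma~\ref{lem:generic}, the map $a\mapsto u=(L\psi_a(i/L))_{i<L}$ is an affine bijection.
Hence every law of $u$ on a neighbourhood $\mathcal V$ of $(1,\dots,L-1)$ comes from a law on $\Theta$. It satisfies \textbf{H}\ref{h:warps} if it has a density.
The last warped sampling time always equals $L$.

\paragraph{(a) One channel.}
Choose $\delta\ne0$ with $\gamma_\delta(L)=0$.
If $\phi\ne0$, then $V_\phi\ne0$ and $\gamma_\phi$ is not constant.
Let $u$ be uniform on a small closed box in the interior of $\mathcal V$, on which no $\gamma'_\phi(u_i)$ vanishes.
For small $|t|$, the equations $\gamma_{\phi+t\delta}(v_i)=\gamma_\phi(u_i)$ define a diffeomorphism $u\mapsto v$ from this box into $\mathcal V$.
The atom $\phi+t\delta$ with times $v$ produces the same noiseless signal as $\phi$ with times $u$.

\paragraph{(b) Two channels with amplitudes.}
Let $\xi=(z,u)$ range over the product $\Omega$ of $[1,R]$ and a closed box in $\mathcal V$ with nonempty interior. Put
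\[
Y_\phi(\xi)=z\big(\gamma_\phi(u_1),\dots,\gamma_\phi(u_{L-1}),\gamma_\phi(L)\big).
\]
Consider the pairs $(\phi,f)$, where $\phi$ lies in the given open set and $f$ is a positive continuous density on $\Omega$.
With the uniform norm on $f$, they form an open subset of a complete metric space.
For fixed $S$, the risk is continuous in $(\phi,f)$. Indeed, the loss is bounded and Lipschitz in $\phi$, and the law of the data is continuous in total variation.

Suppose that the claim fails.
By Baire's theorem, there are a constant $J$ and a nonempty open set of pairs on which the risk is at most $J/S$ for every $S$.
Choose $(\phi,f)$ in that set with $\phi$ satisfying (R1).
Choose a unit vector $\delta\perp\phi$ with $\gamma_\delta(L)=0$.

Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_{2L})$, and let $\pi_0(y)=\int\varphi(y-Y_\phi)f\,\mathrm d\xi$ be the density of one signal.
For continuous $b$ with $\int_\Omega b=0$, define the scores
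\[
\mathsf s(y)=\frac{1}{\pi_0(y)}\,\partial_t\Big|_{t=0}\int\varphi(y-Y_{\phi+t\delta})f\,\mathrm d\xi,
\qquad
\mathsf s_b(y)=\frac{1}{\pi_0(y)}\int\varphi(y-Y_\phi)\,b\,\mathrm d\xi .
\]
They are centred and lie in $L^2(\pi_0)$, because $\pi_0(y)\ge C^{-1}e^{-C|y|}\varphi(y)$.

We show that $\mathsf s$ lies in the closure of the linear space $\{\mathsf s_b\}$.
Let $h\in L^2(\pi_0)$ be centred and orthogonal to every $\mathsf s_b$.
Put $H(x)=\int h(y)\varphi(y-x)\,\mathrm dy$.
By the lower bound on $\pi_0$ and the Cauchy--Schwarz inequality, this integral converges locally uniformly for complex $x$. So $H$ is entire.
Orthogonality makes $H\circ Y_\phi$ constant on $\Omega$, and centring makes the constant zero.

Expanding in $z$ shows that each homogeneous Taylor component $H_j$ of $H$ satisfies
\[
H_j\big(\gamma_\phi(u_1),\dots,\gamma_\phi(u_{L-1}),\gamma_\phi(L)\big)=0 .
\]
By algebraic independence, we may replace each $\gamma_\phi(u_i)$ by $\Sigma_\phi(q_i,u_i)$ with $q_i$ free.
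The image of $\Sigma_\phi$ contains an open subset of $\R^2$, so $H_j(\cdot,\dots,\cdot,\gamma_\phi(L))\equiv0$.
By homogeneity, $H$ vanishes on $(\R^2)^{L-1}\times\R\gamma_\phi(L)$.
This subspace contains every $Y_{\phi+t\delta}(\xi)$. Therefore
\[
\langle h,\mathsf s\rangle_{L^2(\pi_0)}=\partial_t\Big|_{t=0}\int H(Y_{\phi+t\delta})f\,\mathrm d\xi=0,
\]
as required.

Fix $\varepsilon>0$, and choose $b$ with $\|\mathsf s-\mathsf s_b\|_{L^2(\pi_0)}<\varepsilon$.
Let $\pi_t$ be the density of one signal under $(\phi+t\delta,f-tb)$.
Since $|\partial_t^2\pi_t|/\pi_0\le Ce^{C|y|}$ for $|t|\le1$, we have $\chi^2(\pi_t\|\pi_0)\le\varepsilon^2t^2$ for small $t$.

Take $t^2=1/(2\varepsilon^2S)$, with $S$ so large that this bound applies and the perturbed pair lies in the open set above.
The laws of the two samples have $\chi^2$ divergence at most $e^{1/2}-1<1$, and hence total variation distance at most $1/2$.
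The angle between $\phi$ and $\phi+t\delta$ is $\arctan(t/|\phi|)$.
For large $S$, every estimate therefore has $\dist$ at least $t/4$ from one of these two atoms.
The sum of the two risks is then at least $t^2/32=1/(64\varepsilon^2S)$.
It is also at most $2J/S$, which is impossible for small $\varepsilon$. \qed

\end{document}
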